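\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\Best}{\textsc{Best}}

\title{\bf Distributed Submodular Maximization with No Additive Error\\ and Near-Optimal Total Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents on a connected graph of diameter $D$ who must agree on $K$ out of $m$ elements, so as to maximize the average of their private monotone submodular functions. The distributed greedy algorithm of Ye and Sundaram reaches the ratio $1-1/e$ up to an additive error. We give a randomized algorithm that, with high probability, attains $1-1/e$ with no additive error. It takes $O(KD)$ steps and sends $\tilde O(nK+m\sqrt{nD})$ bits in the whole network, whereas summing marginal gains over a spanning tree costs about $nm$ bits. We then determine the tradeoff between error and communication. For the ratio $1-1/e-\varepsilon$, including $\varepsilon=0$, our algorithm is optimal on every graph, up to logarithmic factors, among algorithms with polynomially many steps and oracle queries, provided that $K\ge\min\{n,\varepsilon^{-2}\}$. Finally, we show that deterministic algorithms need $\tilde\Omega(nm)$ bits.
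\end{abstract}

\section{Introduction}
A network of agents often has to make one discrete decision, such as where to place $K$ sensors, although each agent knows only its own utility. When the utilities are monotone and submodular, a planner who knows all of them can obtain a $1-1/e$ fraction of the optimum by the greedy algorithm \cite{NWF}. No better constant is possible with polynomially many function evaluations \cite{NW}. We ask how much the agents must communicate to obtain the same guarantee.

Ye and Sundaram \cite{YS} run $T$ steps of average consensus on the vector of marginal gains in each greedy round. Their Theorem~1, with the best choice of its threshold parameter, states that the agents agree on a set $S$ with
\[
f(S)\ge(1-1/e)f(S^*)-6K\sqrt n\,\mu^T\max_i f_i(V).
\]
Here $S^*$ is optimal, $V$ is the ground set and $\mu<1$ is the mixing rate of the consensus matrix. With $m=|V|$ and diameter $D$, the algorithm takes $K(T+1+D)$ steps and sends on the order of $KTm$ real numbers over every edge. We remove the additive error and at the same time reduce the communication. When $D$ is small and $m$ is large, an average agent sends far fewer bits than there are elements.

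\subsection*{Related Work}
Decentralized and federated versions of continuous greedy \cite{MHK,Rafiey,DeFSM} handle matroid constraints, and their guarantees also have additive errors. For a cardinality constraint, one can instead run a centralized algorithm and compute each function value by summing over a spanning tree. Stochastic greedy \cite{Lazier}, with accuracy parameter of order $1/K$, then gives the ratio $1-1/e$ in expectation with $\tilde O(nm)$ bits. This is the best earlier bound that we know for this ratio. Low-adaptivity algorithms \cite{BRS,FMZ,CDK}, run in the same way, need fewer steps for the ratio $1-1/e-\varepsilon$ with fixed $\varepsilon$, but still send $\Omega(nm)$ bits. Sparsification and mini-batch methods \cite{RY,Mini} consult a sample of agents. The sample size grows like $\varepsilon^{-2}$, so their bounds give no saving once $\varepsilon\le n^{-1/2}$. Models in which the ground set is divided among machines (e.g., \cite{AK}) are different from ours.

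We use several known ideas. Conforti and Cornu\'ejols \cite{CC} showed that the greedy guarantee improves when greedy selects elements of an optimal set. Lazy upper bounds are due to Minoux \cite{Minoux}, and samples that grow as the remaining budget shrinks appear in \cite{HVV}. Hedging between many coarse and few precise evaluations is familiar from bandit search \cite{Hyperband}. Random sparsification of distributed sums \cite{HYLC,QSGD} and routing on hierarchies of nets (e.g., \cite{Jia}) are standard. Our lower bound combines a function in the style of Nemhauser and Wolsey \cite{NW}, an information inequality of the kind developed in \cite{Shamir,BGMNW}, and averaging over cuts as in \cite{CRR}.

\subsection*{Contributions}
We introduce a graph parameter $\Lambda(t)\le\min\{tD,\sqrt{2nD}\}$. For every $\varepsilon\in[0,1/10]$, our algorithm attains the ratio $1-1/e-\varepsilon$ with high probability, using $O(KD)$ steps and
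\[
\tilde O\big(nK+m\Lambda(\min\{K,1/\varepsilon\})\big)
\]
bits (Theorem~\ref{thm:main}). On stars, expanders and grids of fixed dimension at least two, the exact ratio $1-1/e$ therefore costs $\tilde O(nK+m\sqrt n)$ bits in place of $\tilde O(nm)$.

On every graph we prove a lower bound of the same form, with $\sqrt K$ in place of $K$ inside $\Lambda$ (Theorem~\ref{thm:lower}). The bounds match when $K\ge\min\{n,\varepsilon^{-2}\}$. For smaller $K$ they may differ by a factor of up to $\sqrt K$, and we leave that range open. Unlike the algorithm of \cite{YS}, ours is randomized. Proposition~\ref{prop:det} shows that the saving is impossible otherwise.

\subsection*{Notation and terminology}
We write $f(v\mid S)=f(S\cup\{v\})-f(S)$, $x_+=\max\{x,0\}$ and $1/0=\infty$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\ln(nm/\eta)$, where $\eta$ is the failure probability. Entropy $\mathsf H$, mutual information $\mathsf I$ and relative entropy $\mathrm{KL}$ use natural logarithms. A rectangle is a product $\prod_i\mathcal R_i$ of sets of local inputs.

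\section{Problem Formulation}
\begin{definition}
A function $f:2^V\to\mathbb R_{\ge0}$ is monotone submodular if $f(v\mid A)\ge f(v\mid B)\ge0$ for all $A\subseteq B\subseteq V$ and $v\in V$.
\end{definition}

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected undirected graph with $n\ge2$ agents and diameter $D$. Let $V=\{0,\dots,m-1\}$ and $1\le K\le m$. Agent $i$ has a value oracle for a monotone submodular function $f_i$ with $f_i(\emptyset)=0$. As in \cite{YS}, all agents must output the same approximate solution of
\begin{equation}\label{eq:problem}
\max_{S\subseteq V,\ |S|\le K}f(S),\qquad f=\frac1n\sum_{i\in\mathcal N}f_i .
\end{equation}
Fix an optimal set $S^*$ with $|S^*|=K$. Given $\varepsilon\in[0,1/10]$, the goal is a feasible set $S$ with
\begin{equation}\label{eq:goal}
f(S)\ge(1-1/e-\varepsilon)f(S^*).
\end{equation}

\begin{assumption}\label{as:model}
Time is synchronous, and in each step an agent may send a bit string to each neighbor. The communication is the total length of these strings. Design parameters that depend only on $\mathcal G$ are fixed in advance. (For us this is a routing tree; in \cite{YS} it is the consensus matrix and the diameter.) For each nonzero $f_i$, the exponent $\lfloor\log_2\max_vf_i(\{v\})\rfloor$ can be written with $O(\log(nm))$ bits.
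\end{assumption}

The last condition is used once, to agree on a scale. The following parameter will govern the communication.

\begin{definition}
For $U\subseteq\mathcal N$ with $|U|\ge2$, let $\sep(U)$ be the smallest distance between two agents of $U$. For $t\ge1$, let
\[
\Lambda(t)=\max_{U\subseteq\mathcal N,\ |U|\ge2}\ \sep(U)\,\min\{\sqrt{|U|},\,t\}.
\]
\end{definition}

\begin{remark}\label{rem:lambda}
Let $s=\sep(U)$. The balls of radius $\lceil s/2\rceil-1$ around the agents of $U$ are disjoint, and each has at least $s/2$ vertices. Hence
\begin{equation}\label{eq:pack}
|U|\sep(U)\le2n,\qquad D\le\Lambda(t)\le\min\{tD,\sqrt{2nD}\}.
\end{equation}
Graphs of polylogarithmic diameter have $\Lambda(t)=\tilde\Theta(\min\{t,\sqrt n\})$. On a grid with equal sides and fixed dimension at least two, the balls have $\Omega(s^2)$ vertices, so $\Lambda(t)=O(\sqrt n)$. For all $t$, the square grid has $\Lambda(t)=\Theta(\sqrt n)$ and the path has $\Lambda(t)=\Theta(n)$.
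\end{remark}

\section{Distributed Multiscale Greedy Algorithm}
Algorithm~\ref{alg} adds one element in each of $K$ rounds. Estimating a marginal gain to relative precision $u$ involves about $u^{-2}$ agents, so precise estimates are expensive. The algorithm uses precision $u$ only on a random sample whose size is proportional to $u$. It may therefore miss the best elements. We will show that whenever it is likely to lose a fraction $\delta$ of the required gain, it selects an element of $S^*$ with probability at least a large multiple of $\delta$. Such a selection improves the guarantee in all later rounds, and this pays for the losses.

Fix $\eta\in(0,1/2]$ and a sufficiently large absolute constant $C$. Set
\[
\lambda=\min\{K,1/\varepsilon\},\quad L=\lceil C\ln(nm/\eta)\rceil,\quad M=2^{13}L^2,\quad \bar g=96n^2K^2 .
\]
Let $\mathcal P$ be the set of powers of two in $[2^{-10}/\lambda,\,1/4]$. Partition $V$ into $J=\lceil K/L\rceil$ blocks $V_1,\dots,V_J$, each of size at most $2mL/K$. The root of the routing tree executes the algorithm. The scale $\zeta$, the integer gains $g$, the routine \Best{} and the samples are described below.

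\begin{algorithm}[ht]
\caption{Distributed Multiscale Greedy Algorithm}\label{alg}
\textbf{Input:} $f_i$ for $i\in\mathcal N$, $K$, $\mathcal G$\qquad
\textbf{Design parameters:} $\varepsilon$, $\eta$\qquad
\textbf{Output:} $S_K$
\begin{algorithmic}[1]
\State Compute $\zeta$; set $S_0=\emptyset$ and $c_1=\dots=c_J=\bar g$
\For{$k=0,\dots,K-1$}
\Repeat
\State Choose $j$ with the largest $c_j$; set $v=\Best(V_j,1/2)$ and $c_j=\min\{c_j,2g(v)\}$
\Until{the best element $v^0$ returned in this round satisfies $4g(v^0)\ge\max_jc_j$}
\For{each $u\in\mathcal P$, $M$ times, independently and in parallel}
\State Draw a sample $B$ of rate $\rho_u=u/(K-k)$ and call $\Best(B,u)$
\EndFor
\State Let $v_k$ maximize $g$ among all elements returned in this round
\State Broadcast $v_k$; every agent sets $S_{k+1}=S_k\cup\{v_k\}$
\EndFor
\end{algorithmic}
\end{algorithm}

We begin with the routing tree. Let $Y_0=\mathcal N$, and let $Y_j$ be a maximal subset of $Y_{j-1}$ with pairwise distances at least $2^j$. Stop at the first $H$ with $|Y_H|=1$. This agent is the root, and $2^{H-1}\le D$. By maximality, each agent of $Y_{j-1}\setminus Y_j$ has a parent in $Y_j$ at distance less than $2^j$. Join the two by a shortest path, called a link of level $j$.

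Levels increase strictly along the route from any agent to the root. Processing the levels in order thus gives a broadcast or a summation in at most $4D$ steps. We call this a sweep.

\begin{lemma}\label{lem:tree}
The links have total length at most $4nH$. The links on the routes from any $q$ agents to the root have total length at most $2H\Lambda(\lambda)(\sqrt q+q/\lambda)$.
\end{lemma}
\begin{proof}
Fix $j\le H$, and let $N=|Y_{j-1}|\ge2$ and $s=2^{j-1}\le\sep(Y_{j-1})$. The links of level $j$ have total length at most $2sN\le4n$, by \eqref{eq:pack}. The $q$ routes use at most $\min\{q,N\}$ of them. If $\sqrt N\le\lambda$, their length is at most $2s\sqrt{qN}\le2\Lambda(\lambda)\sqrt q$. Otherwise $s\lambda\le\Lambda(\lambda)$, and their length is at most $2\Lambda(\lambda)q/\lambda$. Sum over $j$.
\end{proof}

Next we make the gains integral. Let $F=\max_{i,v}f_i(\{v\})$, which we may assume is positive. In two sweeps all agents learn $\zeta=2^{\lfloor\log_2F\rfloor}/(48nK^2)$. In round $k$, let
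\[
g_i(v)=\lfloor f_i(v\mid S_k)/\zeta\rfloor,\qquad g(v)=\sum_ig_i(v).
\]
The integer $g(v)$ lies in $[0,\bar g]$ and is nonincreasing in $k$. Since $f(S^*)\ge F/n$, we have
\begin{equation}\label{eq:grid}
f(v\mid S_k)-\zeta\le\frac\zeta n\,g(v)\le f(v\mid S_k),\qquad \zeta\le\frac{f(S^*)}{48K^2}.
\end{equation}

The routine $\Best(B,u)$ takes a set $B$ with an $O(L)$-bit description and a precision $u\in\mathcal P\cup\{1/2\}$. It uses at most six sweeps.
\begin{enumerate}
\item The root broadcasts $(B,u)$ and collects $\Sigma=\sum_{v\in B}g(v)$. If $\Sigma=0$, it chooses the first element of $V$ and goes to step 3.
\item The root broadcasts $\Sigma$. Let $w=u^2\Sigma/(10L|B|)$. For each $v\in B$, agent $i$ rounds $g_i(v)/w$ up or down, independently, to an integer $y_{i,v}$ with the same mean. The sums $y_v=\sum_iy_{i,v}$ are formed in one sweep, in which only nonzero partial sums are sent, each with its label $v$. The root chooses $v\in B$ with the largest $y_v$.
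\item The root broadcasts the chosen $v$, collects $g(v)$ exactly, and returns $v$.
\end{enumerate}
We say that the call fails if $g(v)<(1-u)g(v')$ for some $v'\in B$.

\begin{lemma}\label{lem:best}
A call fails with probability at most $2me^{-L}$. Its expected communication is $\tilde O\big(n+\Lambda(\lambda)(|B|-1)_+/u\big)$.
\end{lemma}
\begin{proof}
Assume $\Sigma>0$, and let $N=\max_{v\in B}g(v)/w\ge10L/u^2$. The difference $y_v-g(v)/w$ is a sum of independent centered variables in $[-1,1]$ with total variance at most $N$. By Bernstein's inequality, its absolute value exceeds $uN/2$ with probability at most $2e^{-u^2N/10}\le2e^{-L}$. If this happens for no $v\in B$, the call does not fail.

Every number and label has $O(L)$ bits. All sweeps therefore cost $\tilde O(n)$, except for the one that forms the $y_v$ when $|B|\ge2$. In that sweep, the partial sums for $v$ travel only along the routes of agents with $y_{i,v}>0$, and there are at most $y_v$ such agents. We have $\E\sum_vy_v=10L|B|/u^2$, so $\E\sum_v\sqrt{y_v}\le\sqrt{10L}\,|B|/u$ by the Cauchy--Schwarz inequality. Apply Lemma~\ref{lem:tree} to each $v$, and use $1/(u\lambda)\le2^{10}$.
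\end{proof}

Lines 3--5 ensure that an exceptionally large gain is never overlooked.

\begin{lemma}\label{lem:lazy}
Line 4 is executed at most $3K$ times in total. If no call fails, then $4g(v^0)\ge\max_{v\in V}g(v)$ in every round.
\end{lemma}
\begin{proof}
After a call on $V_j$ we have $c_j\le2g(v^0)$, so no block is called twice in one round. If the loop continues after this call, then $4g(v)$ is smaller than the old value of $c_j$, so the integer $c_j$ is more than halved. This happens at most $1+\log_2\bar g\le L$ times per block. The number of calls is thus at most $\min\{KJ,K+JL\}\le3K$.

If no call fails, then $c_j\ge\max_{v\in V_j}g(v)$ at all times, because gains never increase. The stopping rule gives the second claim.
\end{proof}

Finally, we describe the samples. Fix a prime $p\in[m,2m]$. A sample of rate $\rho$ is
\[
B=\{v\in V:(\alpha v+\alpha')\bmod p<\lceil\rho p\rceil\},
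\]
where $\alpha\ne0$ and $\alpha'$ are independent and uniform modulo $p$. For $A\subseteq V$ and $o\in A$,
\begin{equation}\label{eq:sample}
|B|\le1+2\rho m,\qquad \Pr[B\cap A=\emptyset]\le\frac1{1+\rho|A|},\qquad \Pr[B\cap A=\{o\}]\ge\rho(1-2\rho|A|).
\end{equation}
Indeed, put $s=\lceil\rho p\rceil\ge|B|$. Each element lies in $B$ with probability $s/p\ge\rho$. Given this, any other element does so with probability $(s-1)/(p-1)\le\min\{s/p,2\rho\}$. A union bound gives the third inequality. For the second, $N=|B\cap A|$ satisfies $\E N^2\le\E N+(\E N)^2$, and $\Pr[N>0]\ge(\E N)^2/\E N^2$.

\section{Convergence Analysis}
We first analyze the \emph{ideal run}, in which the answer of each failed call is replaced by an exact maximizer of $g$ on $B$. For round $k$, define
\[
O_k=S^*\setminus S_k,\qquad K_k=|O_k|\ge K-k,\qquad \beta_k=\frac{K-k}{K_k}\le1 .
\]
Let $\tau_k$ be the average of $g$ over $O_k$, and let $I_k$ be the indicator of $v_k\in O_k$. Put $\delta_0=1/(16\lambda)$ and $\gamma=1/(16L)$. The relative loss in round $k$, beyond $\delta_0$, is
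\[
Z_k=\big(1-\delta_0-g(v_k)/\tau_k\big)_+,
\]
with $Z_k=0$ if $\tau_k=0$. The next lemma ties this loss to the chance of selecting an optimal element.

\begin{lemma}\label{lem:round}
In the ideal run, conditionally on everything before line 6 of round $k$,
\[
\Pr[Z_k>\gamma]\le e^{-4L},\qquad \E Z_k\le\frac\gamma4\,\beta_k\,\E I_k+(4/5)^M .
\]
\end{lemma}
\begin{proof}
Assume $\tau=\tau_k>0$. Fix $\delta\in[\delta_0,1]$, and let $\theta=(1-\delta)\tau$ and $P_\delta=\Pr[g(v_k)\le\theta]$. We claim that
\begin{equation}\label{eq:tails}
P_\delta\le(1+\delta/64)^{-M},\qquad P_\delta\le(4/5)^M+\frac{128\,\beta_k\,\E I_k}{M\delta}.
\end{equation}
If $g(v^0)>\theta$, then $P_\delta=0$. So assume $g(v^0)\le\theta$. Lemma~\ref{lem:lazy} then gives $g\le4\tau$ on all of $V$.

For $o\in O_k$, let $x_o=(g(o)-\theta)/\tau\le4$. These numbers sum to $\delta K_k$. Their sum over $O'=\{o\in O_k:x_o\ge\delta/2\}$ is therefore at least $\delta K_k/2$. For $o\in O'$, let $u(o)$ be the power of two in $(x_o/32,\,x_o/16]$. Then $u(o)\in\mathcal P$, and
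\begin{equation}\label{eq:levels}
(1-u(o))^2g(o)\ge g(o)-8u(o)\tau>\theta,\qquad \sum_{o\in O'}\rho_{u(o)}\ge\frac{\delta}{64\beta_k}.
\end{equation}

Let $A_u=\{v:(1-u)g(v)>\theta\}$ and $z_u=\rho_u|A_u|$. If a sample with precision $u$ meets $A_u$, its call returns a gain larger than $\theta$. By \eqref{eq:sample} and independence,
\[
P_\delta\le\prod_{u\in\mathcal P}(1+z_u)^{-M}.
\]
By \eqref{eq:levels}, each $o\in O'$ lies in $A_{u(o)}$, and so $\sum_uz_u\ge\delta/64$. This proves the first bound in \eqref{eq:tails}. It also proves the second if some $z_u$ exceeds $1/4$.

Suppose now that all $z_u\le1/4$. Fix $o\in O'$ and one of the $M$ calls with precision $u=u(o)$. With probability at least $\rho_u/2$, its sample meets $A_u$ exactly in $o$. In that case the call returns $o$, because the returned element has gain at least $(1-u)g(o)$ and so lies in $A_u$ by \eqref{eq:levels}. Independently, with probability at least $P_\delta$, all other calls in line 7 return gains at most $\theta$. When both events occur, $v_k=o$.

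These joint events are disjoint for different choices of $o$ and the call, since in each of them exactly one call returns a gain above $\theta$. Hence
\[
\E I_k\ge P_\delta\,M\sum_{o\in O'}\frac{\rho_{u(o)}}2\ge\frac{P_\delta M\delta}{128\beta_k},
\]
which completes the proof of \eqref{eq:tails}.

The first bound gives $\Pr[Z_k>\gamma]\le P_{\delta_0+\gamma}\le e^{-M\gamma/128}=e^{-4L}$. For the expectation, insert the second bound into $\E Z_k=\int_{\delta_0}^1P_\delta\,d\delta$, and use $128\ln(16\lambda)/M\le128L/M=\gamma/4$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:model} holds. Let $\varepsilon\in[0,1/10]$, $\eta\in(0,1/2]$ and $\lambda=\min\{K,1/\varepsilon\}$. Under Algorithm~\ref{alg}, all agents output the same feasible set $S_K$, and with probability at least $1-\eta$,
\[
f(S_K)\ge(1-1/e-\varepsilon)f(S^*).
\]
The algorithm takes $O(KD)$ steps, each agent makes $\tilde O(m)$ oracle queries, and the expected communication is
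\[
\tilde O\big(nK+m\Lambda(\lambda)\big)\ \text{bits}.
\]
In particular, $\varepsilon=0$ gives $f(S_K)\ge(1-1/e)f(S^*)$ with $\tilde O\big(nK+m\min\{KD,\sqrt{nD}\}\big)$ bits.
\end{theorem}
\begin{proof}
\emph{Resources.} By Lemma~\ref{lem:lazy}, there are $O(K)$ consecutive sweeps. By Lemma~\ref{lem:best}, each of the at most $3K$ calls in line 4 costs $\tilde O(n+m\Lambda(\lambda)/K)$. Round $k$ has $\tilde O(1)$ calls in line 7. By \eqref{eq:sample}, each has $(|B|-1)_+/u\le2m/(K-k)$, and so costs $\tilde O(n+m\Lambda(\lambda)/(K-k))$. Summing over $k$ gives the communication bound. Summing the sizes of the sets $B$ gives the query bound.

\emph{Total loss.} Consider the ideal run. For $x,y\in[0,1]$ we have $e^{x-y}\le e^x+e^{-y}-1\le1+2x-y/2$. By Lemma~\ref{lem:round}, the conditional mean of $\exp(\min\{Z_k/\gamma,1\}-\beta_kI_k)$ is therefore at most
\[
1+2(4/5)^M/\gamma\le1+1/K .
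\]
The product of these $K$ variables has mean at most $e$. By Markov's inequality and Lemma~\ref{lem:round}, except with probability $e^{1-L}+Ke^{-4L}$, all $Z_k$ are at most $\gamma$ and
\[
\sum_kZ_k\le\gamma L+\gamma\sum_k\beta_kI_k .
\]
The term with $k=K-1$ contributes at most $1/16$. For the other terms, $\gamma(K-k)\le\frac34(K-k-1)$. Also, $K_k$ is nonincreasing and $K-K_k=\sum_{j<k}I_j$. Hence
\begin{equation}\label{eq:pay}
\sum_kZ_k\le\frac18+\frac34\sum_jI_j\frac{K-j-1}{K_j}\le\frac18+\frac34\sum_k\frac{K-K_k}{K_k}.
\end{equation}
There are $O(KL^3)$ calls, so the actual run differs from the ideal run with probability $O(KL^3me^{-L})$. For large $C$, the exceptional probabilities sum to at most $\eta$. Assume from now on that no exception occurs.

\emph{Approximation.} Let $\Delta_k=f(S^*)-f(S_k)$. We may assume that $\Delta_k>f(S^*)/3$ for all $k\le K$, since otherwise \eqref{eq:goal} holds. Submodularity gives $\sum_{o\in O_k}f(o\mid S_k)\ge\Delta_k$. By \eqref{eq:grid},
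\[
\frac\zeta n\tau_k\ge\frac{\Delta_k}{K_k}-\zeta\ge\Big(1-\frac1{16K}\Big)\frac{\Delta_k}{K_k}.
\]
Since $g(v_k)\ge(1-\delta_0-Z_k)\tau_k$, we obtain $\Delta_{k+1}\le(1-a_k)\Delta_k$, where
\[
a_k=\frac{1-\nu_k}{K_k},\qquad \nu_k=\delta_0+\frac1{16K}+Z_k\le\frac14 .
\]
Writing $\frac1{K_k}=\frac1K+\frac{K-K_k}{KK_k}$, we see that
\[
a_k\ge\frac{1-\nu_k}K+\frac3{4K}\cdot\frac{K-K_k}{K_k},\qquad \frac{a_k^2}2\ge\frac1{4K^2}.
\]
Now $-\ln(1-a)\ge a+a^2/2$ and \eqref{eq:pay} give
\[
\ln\frac{\Delta_0}{\Delta_K}\ge1-\frac1{16\lambda}-\frac1{16K}-\frac1{8K}+\frac1{4K}\ge1-\frac\varepsilon{16},
\]
where we used $1/\lambda\le1/K+\varepsilon$. Thus $\Delta_K\le e^{-1+\varepsilon/16}f(S^*)\le(1/e+\varepsilon)f(S^*)$.
\end{proof}

Neither the guarantee nor the cost involves a mixing rate or the values $f_i(V)$. The tradeoff also has a different shape from that in \cite{YS}, where the error bound vanishes only as $T\to\infty$ if $\mu>0$. Here the communication bound stops growing once $\varepsilon\le\max\{1/K,1/\sqrt n\}$, and zero error then costs nothing more.

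\section{Lower Bounds on Communication}
We now allow the agents to know $\mathcal G$, to share random bits, and to compute without limit between oracle queries.

\begin{definition}
An algorithm is $(\varepsilon,Q)$-admissible if, on every input, it stops within $Q$ steps, each agent makes at most $Q$ oracle queries, and with probability at least $2/3$ all agents output the same feasible set satisfying \eqref{eq:goal}. Its cost $\mathsf B$ is the supremum, over inputs, of its expected communication.
\end{definition}

Throughout this section, $\varepsilon\in[0,1/10]$, $\ell=\ln(2nmQ)$, and $m\ge C_0K$ for a sufficiently large absolute constant $C_0$. Silence can carry information, so we record each transmitted bit together with its step and directed edge. The traffic on a set of edges is then a word over at most $2Qn^2$ letters. There are at most $e^{2\ell b}$ traffics with at most $b$ bits, and a random traffic with $b$ bits on average has entropy at most $2\ell(b+1)$.

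\begin{lemma}\label{lem:basic}
Every admissible algorithm has $\mathsf B\ge n/12$, $\mathsf B=\Omega(nK/\ell)$ and $\mathsf B=\Omega(mD/\ell)$.
\end{lemma}
\begin{proof}
Give one agent the function $|S\cap O|$, where $O$ is a uniformly random $K$-set, and give the others the zero function. Success requires $|S\cap O|\ge K/2$. A fixed feasible set achieves this with probability at most $2^K(K/m)^{K/2}\le4^{-K}$. Let $b=\lfloor K/(4\ell)\rfloor$. For fixed random bits, any other agent has at most $2^K$ possible outputs after receiving at most $b$ bits. It therefore receives more than $b$ bits with probability at least $2/3-2^{-K}\ge1/6$. So $\mathsf B\ge(n-1)(b+1)/6$, which gives the first two bounds.

For the third, we use the fact that deciding whether two subsets of an $N$-element set intersect requires $\Omega(N)$ expected bits of two-party communication, with public coins and error $1/3$ \cite{KS,Razborov}. Take $N=m-K$. The parties add $K$ new elements to both sets and apply a public random permutation, obtaining $X,X'\subseteq V$. Two agents at distance $D$ get the functions $|S\cap X|$ and $|S\cap X'|$, and all others get zero. Since $1-1/e-\varepsilon>0.53$, a successful output has at least $0.06K$ elements of $X\cap X'$. If the original sets intersect, then by symmetry these elements are all new with probability at most $(K/(K+1))^{0.06K}\le2^{-0.06}$.

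The distance layers around the first agent give $D$ edge-disjoint cuts between the two agents. The parties choose one at random, and each simulates one side. Repeatedly, each announces the next step at which its side would send across the cut if it heard nothing more. They advance to the earlier step and exchange its traffic. This costs $O(\ell(\mathsf B/D+1))$ expected bits. With $K+O(\ell)$ further bits they can find and verify an original common element in the output, if there is one. Constantly many repetitions decide intersection. As $m\ge C_0K$, we get $\mathsf B+D=\Omega(mD/\ell)$. Finally, $D\le n\le12\mathsf B$.
\end{proof}

The main lower bound hides a good set in a small bias. For $O\subseteq V$, let $\mu_O$ be the law of a random set that contains each element independently, with probability $1/2+\delta$ on $O$ and $1/2$ elsewhere. The following variant of the distributed data processing inequality of \cite{BGMNW} is proved in the appendix.

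\begin{lemma}\label{lem:info}
Let $0<\delta\le1/4$ and $0<\pi\le1/2$. Let $O$ contain each element independently with probability $\pi$. Given $O$, let $X_1,\dots,X_q$ be independent with law $\mu_O$. If $\Pi$ is a function of $(X_1,\dots,X_q)$ whose level sets are rectangles, then
\[
\mathsf I(O;\Pi)\le16\,\delta^2\pi\ln(1/\pi)\,\mathsf H(\Pi).
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $m\ge C_0K$. On every connected graph, every $(\varepsilon,Q)$-admissible algorithm has
\[
\mathsf B=\Omega\Big(\ell^{-3}\big(nK+m\Lambda(\min\{\sqrt K,1/\varepsilon\})\big)\Big).
\]
\end{theorem}
\begin{proof}
Fix $U\subseteq\mathcal N$ with $q=|U|\ge2$. Let $s=\sep(U)$ and $t=\min\{\sqrt q,\sqrt K,1/\varepsilon\}$. By Lemma~\ref{lem:basic}, it suffices to prove $\mathsf B=\Omega(mst/\ell^3)$.

Put $\delta=C_1\ell/t$ for a large absolute constant $C_1$. If $\delta>10^{-4}$, then $mst=O(mD\ell)$. If $m<Kt$, then $mst\le Kqs\le2nK$. Lemma~\ref{lem:basic} settles both cases, so we may assume
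\[
\delta\le10^{-4},\qquad m\ge Kt,\qquad \delta^2\min\{q,K\}\ge C_1^2\ell^2,\qquad \varepsilon\le\delta/10 .
\]

\emph{Step 1: the input.} Draw $O$ and $(X_i)_{i\in U}$ as in Lemma~\ref{lem:info}, with $\pi=2K/m$. Let $\kappa=(1/2+\delta)K$, $a=1-1/\kappa$ and $r=\lceil\delta K/100\rceil$. Then $100\ell\le r\le\delta K/50$. Define
\[
h(z)=\begin{cases}a^z,&z\le r,\\ a^r\big(1-(z-r)/\kappa\big)_+,&z>r,\end{cases}
\qquad
\phi_O(T)=\min\Big\{1-\frac\delta{100},\ 1-a^{|T\setminus O|}h(|T\cap O|)\Big\}.
\]
Both $h(z)$ and $h(z)-h(z+1)$ are nonnegative and nonincreasing. So both decrements of $a^xh(z)$ are nonnegative and nonincreasing in $x$ and $z$. Truncation preserves monotone submodularity, and hence $\phi_O$ is monotone submodular. Give agent $i\in U$ the function $f_i(S)=\phi_O(S\cap X_i)$, and give all others zero.

Bernoulli's inequality gives $h(z)\le a^z$. It follows that
\begin{equation}\label{eq:blind}
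\phi_O(T)=\phi_\emptyset(T)\quad\text{if }\ |T\cap O|\le r\ \text{ or }\ |T|>K\ln(100/\delta).
\end{equation}
For $i\in U$, list the output of agent $i$ and the sets $S\cap X_i$ for its queries $S$. Discard the sets larger than $K\ln(100/\delta)$. Call a remaining set $T$ a \emph{hit} if $|T\cap O|>r$.

\emph{Step 2: success requires a hit.} With probability at least $0.99$, we have $|O|\ge K$. Let $O'$ consist of the first $K$ elements of $O$, and let $z_i=|O'\cap X_i|$. Then $\E|z_i-\kappa|/\kappa\le1/\sqrt K$ and $h(z_i)\le(r+|z_i-\kappa|)/\kappa$. By Markov's inequality, except with a further probability $0.01$,
\[
\frac1q\sum_{i\in U}f_i(O')\ge1-\frac\delta{100}-\frac\delta{25}-\frac{100}{\sqrt K}\ge1-\frac\delta{10}.
\]
A successful output then has average value at least $1-1/e-\delta/5$ over $U$.

By Hoeffding's inequality, with probability at least $0.99$, every $v\notin O$ lies in at most $(1/2+\delta/10)q$ of the sets $X_i$. For any feasible $S$ with $|S\cap O|\le r$, the average of $|S\cap X_i|$ is then at most $(1/2+\delta/8)K$. Using concavity and $a\ge e^{-1/(\kappa-1)}$, we get
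\[
\frac1q\sum_{i\in U}f_i(S)\le1-\exp\Big(-\frac{1/2+\delta/8}{1/2+7\delta/8}\Big)\le1-e^{-1+\delta}\le1-\frac1e-\frac\delta e .
\]
Such a set is not successful. A hit therefore occurs with probability at least $2/3-0.03>0.6$.

Consider the \emph{null run}, which uses the same random bits and the functions $\phi_\emptyset(S\cap X_i)$. By \eqref{eq:blind}, the two runs agree until the first hit has been issued. So the null run also has a hit with probability at least $0.6$. Its input is valid, so its expected communication is at most $\mathsf B$. From now on we study only the null run.

\emph{Step 3: a cheap cut.} For $0\le j<\lceil s/2\rceil$, consider the edges that leave the disjoint balls of radius $j$ around the agents of $U$. An edge occurs for at most two values of $j$, one for each endpoint. Fix a radius whose edges carry at most $4\mathsf B/s$ bits in expectation, and let $\Pi$ be their traffic.

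Now fix the random bits of the algorithm. A value $\sigma$ of $\Pi$ occurs exactly when each ball, and the rest of the graph, sends the messages prescribed by $\sigma$ on receiving those prescribed by $\sigma$. So $\{\Pi=\sigma\}$ is a rectangle $\prod_{i\in U}\mathcal R_i(\sigma)$. Moreover, the list of agent $i$ is determined by $(\Pi,X_i)$.

\emph{Step 4: a hit requires information.} Fix $i\in U$, and let $P$ denote the law of $(O,\Pi,X_i)$. Define a second law $\tilde P$ by drawing $O$ and $\Pi$ independently from their marginals, and then drawing $X_i$ from $\mu_\emptyset$ conditioned on $\mathcal R_i(\Pi)$.

Under $\tilde P$, the list of agent $i$ is independent of $O$. Each set $T$ on it has $|T|\le K\ell$, so $|T|\pi/r\le200Kt/(C_1m)\le e^{-5}$. It is therefore a hit with probability at most $(e|T|\pi/r)^r\le e^{-4r}$.

The likelihood ratio between the two laws is
\[
\frac P{\tilde P}=\frac{P(\Pi\mid O)}{P(\Pi)}\cdot\frac{\mu_O(X_i)}{\mu_\emptyset(X_i)}\cdot\frac{\mu_\emptyset(\mathcal R_i(\Pi))}{\mu_O(\mathcal R_i(\Pi))}.
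\]
We bound the three factors under $P$.
\begin{itemize}
\item The first does not depend on $i$. Its logarithm has mean $\mathsf I(O;\Pi)$. The negative part of the logarithm has mean at most $\E[P(\Pi)/P(\Pi\mid O)]=1$. So this factor exceeds $e^r$ with probability at most $(\mathsf I(O;\Pi)+1)/r$.
\item The second has mean $\E(1+4\delta^2)^{|O|}\le e^{8\delta^2K}\le e^{r/2}$.
\item Given $O$, the third has mean $\sum_\sigma\mu_\emptyset(\mathcal R_i(\sigma))\prod_{i'\ne i}\mu_O(\mathcal R_{i'}(\sigma))=1$.
\end{itemize}
Where all three factors are at most $e^r$, we have $P\le e^{3r}\tilde P$. Markov's inequality and a union bound over $i$ give
\[
\Pr[\text{hit}]\le\frac{\mathsf I(O;\Pi)+1}r+2qe^{-r/2}+q(Q+1)e^{-r}\le\frac{\mathsf I(O;\Pi)}r+0.1 .
\]
Apply Lemma~\ref{lem:info} and the entropy bound for traffic, and average over the random bits. This yields
\[
0.5\le\frac{6400\,\delta\ell^2}m\Big(\frac{4\mathsf B}s+1\Big).
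\]
Since $s\le n\le12\mathsf B$, we conclude that $\mathsf B=\Omega(ms/(\delta\ell^2))=\Omega(mst/\ell^3)$.
\end{proof}

If $K\ge n$ or $K\ge\varepsilon^{-2}$, the values of $\Lambda$ in Theorems~\ref{thm:main} and~\ref{thm:lower} are equal. Together with Remark~\ref{rem:lambda}, this gives the following.

\begin{corollary}
Let $m\ge C_0K$, $\varepsilon\in[0,1/10]$ and $K\ge\min\{n,\varepsilon^{-2}\}$. On every connected graph, the least cost of achieving \eqref{eq:goal} with polynomially many steps and queries is
\[
\tilde\Theta\big(nK+m\Lambda(1/\varepsilon)\big).
\]
For polylogarithmic diameter this is $\tilde\Theta(nK+m\min\{1/\varepsilon,\sqrt n\})$. On paths and square grids, the condition $K\ge\min\{n,\varepsilon^{-2}\}$ can be dropped.
\end{corollary}

Our last result shows that randomization is necessary.

\begin{proposition}\label{prop:det}
Let $m\ge C_0K$. On every connected graph, every deterministic admissible algorithm has $\mathsf B=\Omega(nm/\ell^2)$.
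\end{proposition}
\begin{proof}
For $n\le200\ell$ this follows from Lemma~\ref{lem:basic}. Otherwise let $f_i(S)=|S\cap X_i|$, where all events $v\in X_i$ are independent and have probability $1/4$. With probability at least $1/2$, every element lies in at most $0.3n$ sets.

The inputs that produce a given traffic in the whole network form a rectangle. The output $S$ is constant on it, since each agent's output depends only on its own input there and all outputs agree. Split each rectangle further by the values of $(X_i\cap S)_i$. This gives at most $e^{2\ell\mathsf B}2^{nK}$ rectangles. One of them, $\mathcal R$, has $f(S)\le0.3K$ throughout and satisfies
\[
\Phi:=\ln(1/\Pr[\mathcal R])\le2\ell\mathsf B+2nK .
\]

Suppose that $2\ell\mathsf B+5nK\le nm/1000$. Call a pair $(i,v)$ blocked if $\Pr[v\in X_i\mid\mathcal R]<1/8$. The conditional law has relative entropy $\Phi$ with respect to the original product law, and this is at least the sum of the relative entropies of its marginals. By Pinsker's inequality, at most $32\Phi$ pairs are blocked.

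As long as $\Phi\le nm/1000$, any $m/2$ elements thus include one, say $v$, that is blocked for at most $0.1n$ agents. Restrict $\mathcal R$ by requiring $v\in X_i$ for all other agents. This leaves a nonempty rectangle and raises $\Phi$ by at most $n\ln8<3n$. We can therefore do it for $K$ distinct elements. The resulting inputs have optimum at least $0.9K$ and $f(S)\le0.3K$, which contradicts \eqref{eq:goal}. Hence $2\ell\mathsf B>nm/1000-5nK=\Omega(nm)$.
\end{proof}

\section{Conclusions}
We showed that agents on a network can obtain the ratio $1-1/e$, with no additive error, from $\tilde O(nK+m\sqrt{nD})$ bits in total. The algorithm estimates only a few gains precisely, and its losses are repaid by the optimal elements that it selects. The parameter $\Lambda$ gives the optimal tradeoff between error and communication on every graph when $K\ge\min\{n,\varepsilon^{-2}\}$. For smaller budgets, it remains open whether the lower bound holds with $K$ in place of $\sqrt K$.

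\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:info}}
Write $O_v$ and $X_{i,v}$ for the indicators of $v\in O$ and $v\in X_i$. Fix $v$, and condition on the value of $O\setminus\{v\}$. Let $P_0$ and $P_1$ be the laws of $\Pi$ given $O_v=0$ and $O_v=1$. Let $\E_0$ and $\mathsf I_0$ refer to the case $O_v=0$.

Put $y_i(\sigma)=2\Pr[v\in X_i\mid\Pi=\sigma,O_v=0]-1$, so that $\E_0y_i=0$. Since $\{\Pi=\sigma\}$ is a rectangle,
\[
x(\sigma):=\frac{P_1(\sigma)}{P_0(\sigma)}=\prod_i\big(1+2\delta y_i(\sigma)\big).
\]
We have $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$. Together with Pinsker's inequality, this gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_0\|P_1)\le4\delta^2\sum_i\E_0y_i^2\le8\delta^2\sum_i\mathsf I_0(X_{i,v};\Pi).
\end{equation}

Next, $\mathsf I(O_v;\Pi)=\E_0\psi(x)$ and $\mathrm{KL}(P_0\|P_1)=\E_0\chi(x)$, where
\[
\psi(x)=\pi x\ln x-(1-\pi+\pi x)\ln(1-\pi+\pi x),\qquad \chi(x)=x-1-\ln x .
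\]
Both functions vanish at $x=1$. With $w=\chi'(x)=1-1/x$, we have $\psi'(x)=-\pi\ln(1-(1-\pi)w)$. This expression is convex in $w$, equals $0$ at $w=0$, and equals $\pi\ln(1/\pi)$ at $w=1$. So it is at most $\pi\ln(1/\pi)w$ for $0\le w\le1$, and at least that for $w\le0$. Integrating from $x=1$ gives $\psi\le\pi\ln(1/\pi)\chi$. Thus
\[
\mathsf I(O_v;\Pi)\le\pi\ln(1/\pi)\,\mathrm{KL}(P_0\|P_1).
\]

Combine this with \eqref{eq:kl} and average over $O\setminus\{v\}$. Since $\Pr[O_v=0]\ge1/2$,
\[
\mathsf I\big(O_v;\Pi\mid O\setminus\{v\}\big)\le16\,\delta^2\pi\ln(1/\pi)\sum_i\mathsf I(X_{i,v};\Pi\mid O).
\]
Now sum over $v$. The $O_v$ are independent, so the left sides add up to at least $\mathsf I(O;\Pi)$. The $X_{i,v}$ are independent given $O$, so $\sum_{i,v}\mathsf I(X_{i,v};\Pi\mid O)\le\mathsf H(\Pi)$. \qed

\begin{thebibliography}{99}\small
\bibitem{YS} L. Ye and S. Sundaram, ``Distributed maximization of submodular and approximately submodular functions,'' arXiv preprint, September 2020.
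\bibitem{NWF} G. Nemhauser, L. Wolsey and M. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \emph{Math. Program.}, 1978.
\bibitem{NW} G. Nemhauser and L. Wolsey, ``Best algorithms for approximating the maximum of a submodular set function,'' \emph{Math. Oper. Res.}, 1978.
\bibitem{MHK} A. Mokhtari, H. Hassani and A. Karbasi, ``Decentralized submodular maximization: Bridging discrete and continuous settings,'' arXiv:1802.03825.
\bibitem{Rafiey} A. Rafiey, ``Decomposable submodular maximization in federated setting,'' arXiv:2402.00138.
\bibitem{DeFSM} D. A. Tran, D. Truong and D. Le, ``DeFSM: Robust and efficient decentralization of federated submodular maximization,'' arXiv:2611.11866.
\bibitem{Lazier} B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondr\'ak and A. Krause, ``Lazier than lazy greedy,'' arXiv:1409.7938.
\bibitem{BRS} E. Balkanski, A. Rubinstein and Y. Singer, ``An exponential speedup in parallel running time for submodular maximization without loss in approximation,'' arXiv:1804.06355.
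\bibitem{FMZ} M. Fahrbach, V. Mirrokni and M. Zadimoghaddam, ``Submodular maximization with nearly optimal approximation, adaptivity and query complexity,'' arXiv:1807.07889.
\bibitem{CDK} Y. Chen, T. Dey and A. Kuhnle, ``Best of both worlds: Practical and theoretically optimal submodular maximization in parallel,'' arXiv:2111.07917.
\bibitem{RY} A. Rafiey and Y. Yoshida, ``Sparsification of decomposable submodular functions,'' \emph{AAAI}, 2022.
\bibitem{Mini} G. Schwartzman, ``Mini-batch submodular maximization,'' arXiv:2401.12478.
\bibitem{AK} S. Assadi and S. Khanna, ``Tight bounds on the round complexity of the distributed maximum coverage problem,'' arXiv:1801.02793.
\bibitem{CC} M. Conforti and G. Cornu\'ejols, ``Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado--Edmonds theorem,'' \emph{Discrete Appl. Math.}, 1984.
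\bibitem{Minoux} M. Minoux, ``Accelerated greedy algorithms for maximizing submodular set functions,'' \emph{Optimization Techniques}, 1978.
\bibitem{HVV} A. Hashemi, H. Vikalo and G. de Veciana, ``On the benefits of progressively increasing sampling sizes in stochastic greedy weak submodular maximization,'' \emph{IEEE Trans. Signal Process.}, 2022.
\bibitem{Hyperband} L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh and A. Talwalkar, ``Hyperband: A novel bandit-based approach to hyperparameter optimization,'' \emph{JMLR}, 2018.
\bibitem{HYLC} Z. Huang, K. Yi, Y. Liu and G. Chen, ``Optimal sampling algorithms for frequency estimation in distributed data,'' \emph{INFOCOM}, 2011.
\bibitem{QSGD} D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic, ``QSGD: Communication-efficient SGD via gradient quantization and encoding,'' \emph{NeurIPS}, 2017.
\bibitem{Jia} L. Jia, G. Lin, G. Noubir, R. Rajaraman and R. Sundaram, ``Universal approximations for TSP, Steiner tree, and set cover,'' \emph{STOC}, 2005.
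\bibitem{Shamir} O. Shamir, ``Fundamental limits of online and distributed algorithms for statistical learning and estimation,'' \emph{NeurIPS}, 2014.
\bibitem{BGMNW} M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' arXiv:1506.07216.
\bibitem{CRR} A. Chattopadhyay, J. Radhakrishnan and A. Rudra, ``Topology matters in communication,'' \emph{FOCS}, 2014.
\bibitem{KS} B. Kalyanasundaram and G. Schnitger, ``The probabilistic communication complexity of set intersection,'' \emph{SIAM J. Discrete Math.}, 1992.
\bibitem{Razborov} A. Razborov, ``On the distributional complexity of disjointness,'' \emph{Theoret. Comput. Sci.}, 1992.
\end{thebibliography}

\end{document}
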